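\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hyp}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MA}{MA}
\DeclareMathOperator{\dist}{dist}

\title[Generic linear convergence for mean-field type control]{Generic linear convergence of a gradient method for mean-field type control of the drift of a non-degenerate diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

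\begin{document}

\begin{abstract}
We study the gradient (Frank--Wolfe) method proposed by Pfeiffer for stochastic control problems whose cost depends on the law of the final state. The coefficients are assumed bounded and Lipschitz, the volatility uncontrolled and uniformly elliptic, and the Hamiltonian locally $C^{1,1}$ in the adjoint variable away from the origin, which is automatic in dimension one. For a $C^{1,1}$, possibly non-convex, function of finitely many moments, and for almost every linear perturbation of it, we prove that the whole sequence of iterates converges, from any initial point. The cost, the optimality criterion and the moments converge at a linear rate. No regularizing running cost and no assumption on the switching set are needed. We obtain the same conclusion for a class of convex functions of infinitely many moments. Examples show that the generic linear rate can fail if the volatility is degenerate or controlled, or if the condition on the Hamiltonian is removed.
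\end{abstract}

\maketitle

\section{Introduction}

\subsection{Contributions of the article}

\paragraph{Context}

We consider the minimization of a function $\chi$ of the law, at the final time, of a controlled diffusion. Pfeiffer \cite{Pfe17} proposed an iterative method for this problem. One linearizes $\chi$ at the current law $m^\ell$, solves the resulting standard control problem by dynamic programming, and performs a line search towards the optimal law. This is the Frank--Wolfe method \cite{FW56} on the closure of the reachable set. Under a Lipschitz condition on the derivative of $\chi$, the main result \cite[Theorem 3.2]{Pfe17} states that $(m^\ell)$ has a stationary limit point, that the costs converge, and that the optimality criterion $\varepsilon_\ell$ tends to $0$. It gives neither the convergence of the sequence nor a rate. A linear rate is reported in the experiments of \cite[Section 5]{Pfe17}, without proof.

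The general theory of the Frank--Wolfe method gives an error $O(1/\ell)$ for convex costs (see \cite{YYP26} for mean-field control) and $\min_{k\le \ell}\varepsilon_k=O(\ell^{-1/2})$ for non-convex ones \cite{LJ16}. For convex costs, linear rates are known when the feasible set is strongly convex and the gradient does not vanish \cite{LP66}, when the cost is strongly convex with an interior minimizer \cite{GM86}, and when the linearized problem has quadratic growth at the solution \cite{Dun79,KW21}. For bang-bang controls, quadratic growth is usually derived from a structural assumption on the unknown adjoint state.

For mean-field problems, the closest result is due to Lavigne and Pfeiffer \cite{LP22}, who prove linear convergence for convex potential mean-field games with a strongly convex running cost. Local couplings are studied in \cite{NS26}. Lavigne \cite{Lav26} obtains linear rates for convex mean-field optimization problems with a regularization such as the entropy, and sublinear rates for non-convex ones. These linear rates rely on the regularizing term. The problem of \cite{Pfe17} has no such term, and its optimal controls are typically discontinuous.

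\paragraph{Description of the results}

We prove that the unmodified method converges linearly for almost every problem in the following class. The dynamics satisfy Assumption \ref{hypNoise}: the noise is non-degenerate and uncontrolled, the coefficients are bounded, and the set of velocities is curved. The cost is a $C^{1,1}$ function of finitely many moments $\int\phi_i\dd m$, which is the class for which the hypothesis of the convergence theorem is verified in \cite[Lemma 4.1]{Pfe17}. It need not be convex. Theorem \ref{theoMain} states that for almost every $c\in\R^N$, if $\sum_i c_i\int\phi_i\dd m$ is added to the cost, then every sequence generated by the method converges in total variation to a stationary law $\bar m$, and
\[
\chi(m^\ell)-\chi(\bar m)+\varepsilon_\ell=O(\varrho^\ell)\quad\text{for some }\varrho<1.
\]
Theorem \ref{theoInfinite} extends this to convex functions of infinitely many moments of sufficiently fast decay, such as the squared Gaussian kernel distance to a target law.

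These theorems are stronger than \cite[Theorem 3.2]{Pfe17} in their conclusion and narrower in their scope. Section \ref{secLimits} shows that one cannot drop the genericity, the curvature, the non-degeneracy, or the absence of control in the volatility. Non-convex functions of infinitely many moments are not treated.

The main point is a property of the value $-h(\lambda)$ of the standard problem with terminal cost $\sum_i\lambda_i\phi_i$. By Alexandrov's theorem, the convex function $h$ is twice differentiable at almost every $\lambda$, and the standard problem then has quadratic growth. This is not sufficient, since a set of perturbations $c$ of positive measure may lead to exceptional values of $\lambda$; this happens for polytopes. We exclude it by proving that the Monge--Amp\`ere measure of $h+\frac12|\cdot|^2$ is absolutely continuous away from the origin (Theorem \ref{theoAC}). To our knowledge, this result and the resulting rates are new. First-order differentiability with respect to the terminal cost is studied in \cite{CCLR26}, and the genericity of bang-bang controls in \cite{DW23}.

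Several tools are borrowed. The stratification of the critical set of the value function by the order of vanishing follows Han and Lin \cite{HL94,Han98} and uses the unique continuation theorem of \cite{EFV06}. Inequality \eqref{eqCLN} is a real version of the Chern--Levine--Nirenberg inequality \cite{CLN69}. In Section \ref{secMethod} we apply a Sard argument, in the spirit of \cite{SR79}, to Robinson's normal map \cite{Rob92}, and we conclude along the lines of \cite{Dun79,GM86}.

\paragraph{Structure of the article}

The setting is described in the next subsection. Section \ref{secAnalysis} deals with the standard problem and ends with Theorem \ref{theoAC}. The two convergence theorems are proved in Section \ref{secMethod}. Section \ref{secExamples} contains applications and counterexamples.

\subsection{Formulation of the problem and assumptions}

\paragraph{General notations}

We write $d_1$ for the Wasserstein distance of order $1$ and $\|\cdot\|_{TV}$ for the total variation norm. A subset of a Euclidean space is called null if it has Lebesgue measure zero. The constant $C$ may change from line to line. We fix $p\ge2$, and we call a function on $\R^n$ \emph{admissible} if it is continuous and is $o(|x|^p)$ at infinity.

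\paragraph{Controlled SDEs}

Let $U$ be a compact subset of a Euclidean space, and let $b:\R^n\times U\to\R^n$ and $\sigma:\R^n\times U\to\R^{n\times d}$ be Lipschitz continuous. Let $W$ be a Brownian motion and $Y_0$ an independent random variable with $\E|Y_0|^p<\infty$. A control is a $U$-valued process $u$, progressively measurable for the filtration generated by $Y_0$ and $W$. The state solves
\[
\dd X_t=b(X_t,u_t)\dd t+\sigma(X_t,u_t)\dd W_t,\quad t\in[0,T],\qquad X_0=Y_0 .
\]
We denote by $m^u$ the law of $X_T$ and by $\cM$ the $d_1$-closure of the set of these laws. The set $\cM$ is convex and compact, the $p$-th moments are bounded on it, and $m\mapsto\int\varphi\dd m$ is continuous on it for every admissible $\varphi$; see \cite[Section 2.1]{Pfe17} and \cite[Lemma 8]{Pfe18}. We set
\[
H(x,\xi)=\min_{v\in U}\ \xi\cdot b(x,v).
\]
The following assumption is in force everywhere except in Section \ref{secLimits}.

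\begin{hyp}\label{hypNoise}
(a) The volatility $\sigma$ does not depend on the control.

(b) There is $L>0$ such that $|b|\le L$ and $L^{-1}I\le a\le LI$, where $a=\sigma\sigma^\top$.

(c) For every $x$, the function $H(x,\cdot)$ has a locally Lipschitz gradient on $\R^n\setminus\{0\}$.
\end{hyp}

Condition (c) always holds if $n=1$. In any dimension, it holds if the convex hull of $b(x,U)$ is a ball or a non-degenerate ellipsoid. No uniformity in $x$ is required.

\paragraph{Formulation of the problem}

Given admissible functions $\phi=(\phi_1,\dots,\phi_N)$, we set $y(m)=\int\phi\dd m$. The set $\cY=y(\cM)$ is convex and compact. We denote by $\cY_\lambda$ the set of minimizers of $y\mapsto\lambda\cdot y$ on $\cY$. For $c\in\R^N$, the problem is
\begin{equation*}\tag{$P_c$}
\min_{m\in\cM}\ \chi_c(m):=\Psi_c(y(m)),\qquad\text{where }\Psi_c=\Psi+c\cdot\Phi .
\end{equation*}

\begin{hyp}\label{hypCost}
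The functions $1,\phi_1,\dots,\phi_N$ are linearly independent. The maps $\Psi$ and $\Phi$, with values in $\R$ and $\R^N$, have Lipschitz derivatives in a neighbourhood of $\cY$. On $\cY$, the map $\Phi$ is injective and its Jacobian matrix $D\Phi$ is invertible.
\end{hyp}

The main case is $\Phi(y)=y$. Another choice is used in Section \ref{secMeanDev}. A point $y\in\cY$ is \emph{stationary} if $y\in\cY_{\lambda}$ for $\lambda=\nabla\Psi_c(y)$, and $m$ is stationary if $y(m)$ is. Since the derivative of the cost is $D\chi_c(m,x)=\nabla\Psi_c(y(m))\cdot\phi(x)$, this is the optimality condition of \cite{Pfe17}.

\section{Analysis of the standard problem}\label{secAnalysis}

In this section, $\phi_0,\phi_1,\dots,\phi_N$ are arbitrary admissible functions. We set
\[
\varphi_\lambda=\phi_0+\lambda\cdot\phi,\qquad h(\lambda)=-\min_{m\in\cM}\int\varphi_\lambda\dd m,
\]
and we denote by $\Lambda$ the open set of those $\lambda\in\R^N$ for which $\varphi_\lambda$ is not constant. The function $h$ is convex, and $-y(m)\in\partial h(\lambda)$ whenever $m$ attains the minimum. Points of $\cO=(0,T)\times\R^n$ are written $z=(t,x)$. For functions on $\cO$, the symbols $\nabla$ and $D^2$ refer to $x$.

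\subsection{Technical results}\label{secTech}

\paragraph{The HJB equation}

Let $G(s,x,x')$ be the transition density of the diffusion without drift. For $s\le T$, one has $G+\sqrt s\,|\nabla_xG|\le Cs^{-n/2}e^{-|x-x'|^2/(Cs)}$, see \cite{Fri64}. Define
\begin{align*}
\cS f(t,x)&=\int_t^T\!\!\int G(s-t,x,x')f(s,x')\dd x'\dd s,\\
\cK f(t,x)&=L\int_t^T\!\!\int|\nabla_xG(s-t,x,x')|\,f(s,x')\dd x'\dd s,
\end{align*}
and $\varpi(t,x)=e^{\kappa(T-t)}(T-t)^{-1/2}(1+|x|)^p$. The inequality $e^{-\kappa s}\le(\kappa s)^{-1/4}$ gives $\cK\varpi\le C\kappa^{-1/4}\varpi$. We fix $\kappa$ so that
\begin{equation}\label{eqK}
\cK\varpi\le\varpi/4 .
\end{equation}
Let $V^0_\lambda(t,x)=\int G(T-t,x,x')\varphi_\lambda(x')\dd x'$. By \eqref{eqK}, the map
\begin{equation}\label{eqPicard}
P\mapsto\nabla V_\lambda^0+\nabla\cS[H(\cdot,P)]
\end{equation}
is a contraction on Borel vector fields, for the norm $\sup|P|/\varpi$. Its fixed point $P$ is the gradient of $V_\lambda:=V^0_\lambda+\cS[H(\cdot,P)]$. This function is continuous on $[0,T]\times\R^n$ and bounded by a multiple of $(1+|x|)^p$. Moreover,
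\begin{equation}\label{eqLipV}
|V_\lambda-V_{\lambda'}|+|\nabla V_\lambda-\nabla V_{\lambda'}|\le C|\lambda-\lambda'|\,\varpi .
\end{equation}
By the interior Sobolev and Schauder estimates \cite{Lie96}, $V_\lambda$ is of class $C^{1,2}$ on $[0,T)\times\R^n$ and solves
\[
\partial_tV_\lambda+\tfrac12\tr(aD^2V_\lambda)+H(x,\nabla V_\lambda)=0,\qquad V_\lambda(T,\cdot)=\varphi_\lambda .
\]

Let $\gamma(z,v)=\nabla V_\lambda(z)\cdot b(x,v)-H(x,\nabla V_\lambda(z))\ge0$. For every control, It\^o's formula gives
\begin{equation}\label{eqVerif}
\int\varphi_\lambda\dd m^u=\E V_\lambda(0,Y_0)+\E\int_0^T\gamma(t,X_t,u_t)\dd t .
\end{equation}
Choose a Borel feedback $\bar u$ with $\gamma(z,\bar u(z))=0$, and take $u_t=\bar u(t_i,X_{t_i})$ on the intervals $[t_i,t_{i+1})$ of a grid. As the mesh tends to $0$, so does the last term of \eqref{eqVerif}. Indeed, $\gamma$ is continuous and bounded by a multiple of $\varpi$, and $X_t-Y_0$ has moments of all orders bounded independently of the control. Hence $h(\lambda)=-\E V_\lambda(0,Y_0)$, that is,
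\begin{equation}\label{eqRepr}
h(\lambda)=-\E V^0_\lambda(0,Y_0)+\int_{\cO}F(z,\lambda)\dd\mu(z),\qquad F(z,\lambda):=-H(x,\nabla V_\lambda(z)).
\end{equation}
Here $\dd\mu=\E[G(t,Y_0,x)]\dd t\dd x$ is the occupation measure of the diffusion without drift. It satisfies $\int\varpi\dd\mu<\infty$. The first term in \eqref{eqRepr} is affine in $\lambda$.

\paragraph{Dependence on the parameter}

The function $F(z,\cdot)$ need not be convex. The next lemma bounds its second derivatives by those of a convex function. The operator $\cK$ acts on the variable $z$.

\begin{lemma}\label{lemmaDC}
There is a Borel function $f$ on $\cO\times\R^N$ such that, for every $z$:
\begin{enumerate}
\item[(i)] $|f(z,0)|\le C\varpi(z)$ and $f(z,\cdot)$ is $C\varpi(z)$-Lipschitz;
\item[(ii)] the functions $f(z,\cdot)\pm F(z,\cdot)$ are convex, hence so is $f(z,\cdot)$;
\item[(iii)] if $\nabla V_{\lambda_0}(z)\ne0$, there is $C'$ such that $3\cK f(z,\lambda)-f(z,\lambda)+C'|\lambda|^2$ is convex in $\lambda$ near $\lambda_0$.
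\end{enumerate}
\end{lemma}

\begin{proof}
Let $f=\sum_{i\ge0}(2\cK)^iF$, so that $f=F+2\cK f$. Property (i) follows from \eqref{eqK} and \eqref{eqLipV}.

Let $P_j$ be the iterates of \eqref{eqPicard}, starting from $P_0=\nabla V^0_\lambda$, which is affine in $\lambda$. Set $F_j=-H(\cdot,P_j)$, $f_0=F_0$ and $f_{j+1}=F_{j+1}+2\cK f_j$. By \eqref{eqK}, $f_j\to f$ pointwise. We show by induction that $f_j\pm F_j$ are convex in $\lambda$. This holds for $j=0$, since $F_0$ is convex. If it holds for $j$, then $\alpha f_j+\alpha'F_j$ is convex whenever $|\alpha'|\le\alpha$. For $|v|\le L$, the function
\[
\cK f_j+v\cdot P_{j+1}=v\cdot P_0+\int_t^T\!\!\int\big(L|\nabla_xG|\,f_j-(v\cdot\nabla_xG)\,F_j\big)\dd x'\dd s
\]
is therefore convex. Taking the maximum over $v\in-b(x,U)$ shows that $\cK f_j+F_{j+1}$ is convex. Thus $f_{j+1}+F_{j+1}=2(\cK f_j+F_{j+1})$ and $f_{j+1}-F_{j+1}=2\cK f_j$ are convex. In the limit we obtain (ii), and also the convexity of $\lambda\mapsto\cK f(z,\lambda)+v\cdot\nabla V_\lambda(z)$ for $|v|\le L$.

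To prove (iii), take $\lambda,\lambda'$ in a small ball around $\lambda_0$ and set $v=\nabla_\xi H(x,\nabla V_\lambda(z))$. Then $|v|\le L$, and $F(z,\lambda)=-v\cdot\nabla V_\lambda(z)$ by homogeneity. Assumption \ref{hypNoise}(c) and \eqref{eqLipV} give
\[
\cK f(z,\lambda')-F(z,\lambda')+C'|\lambda'-\lambda|^2\ge\cK f(z,\lambda')+v\cdot\nabla V_{\lambda'}(z),
\]
with equality at $\lambda'=\lambda$. The right-hand side is convex in $\lambda'$. Hence $\cK f-F+C'|\cdot|^2$ has a supporting affine function at every point of the ball, and is convex there. Finally, $\cK f-F=3\cK f-f$.
\end{proof}

\subsection{Critical points of the value function}

Lemma \ref{lemmaDC}(iii) leaves out the points where $\nabla V_\lambda$ vanishes. We now show that these points can be divided into countably many pieces, each of which moves in a Lipschitz way with $\lambda$. Both $w=V_\lambda$ and $w=V_{\lambda'}-V_\lambda$ satisfy
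\begin{equation}\label{eqIneq}
\big|\partial_tw+\tfrac12\tr(aD^2w)\big|\le L|\nabla w| .
\end{equation}

Let $Q_\rho=[0,\rho^2]\times\{|x|\le\rho\}$. In the degree of a polynomial, and in the notion of homogeneity, $t$ is counted twice. Given $z_0=(t_0,x_0)$, we call \emph{caloric} the solutions of $\mathcal A_0v=0$, where $\mathcal A_0=\partial_t+\frac12\tr(a(x_0)D^2)$. The next lemma is a version of the pointwise Schauder estimates of \cite{Han98}, stopped at a positive scale $r$.

\begin{lemma}\label{lemmaTaylor}
Let $0<r\le\rho_0\le1$, and let $w\in C^{1,2}(z_0+Q_{\rho_0})$ satisfy \eqref{eqIneq}. Let $\omega(\rho)$ be the oscillation of $w$ on $z_0+Q_\rho$. For an integer $j\ge0$, set $M_j=\omega(\rho_0)+r^{1/2-j}\omega(r)$. Then there is a caloric polynomial $R$ of degree at most $j$, with coefficients bounded by $CM_j$, such that
\begin{equation}\label{eqTaylor}
\sup_{Q_\rho}|w(z_0+\cdot)-w(z_0)-R|\le CM_j\rho^{j+1/2}\quad\text{for all }\rho\in[r,\rho_0].
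\end{equation}
The constant $C$ does not depend on $r$, $z_0$ or $w$.
\end{lemma}

\begin{proof}
We translate so that $z_0=0$ and $w(0)=0$, and we argue by induction on $j$.

\emph{Step 1:} $\omega(\rho)\le CM_j\rho^{j-1/2}$ on $[r,\rho_0]$. This is clear for $j=0$. For $j\ge1$, let $R'$ be the polynomial obtained at rank $j-1$. Since $M_{j-1}\le M_j$ and $\omega(r)\le M_jr^{j-1/2}$, the oscillation of $R'$ on $Q_r$ is at most $CM_jr^{j-1/2}$. Its oscillation on $Q_\rho$ is then at most $CM_jr^{j-1/2}(\rho/r)^{j-1}\le CM_j\rho^{j-1/2}$. The claim follows from \eqref{eqTaylor} at rank $j-1$.

\emph{Step 2:} approximation at each scale. Let $e(\rho)$ be the uniform distance on $Q_\rho$ from $w$ to the caloric polynomials of degree at most $j$, and let $R_\rho$ attain it. Denote by $[\,\cdot\,]$ the $L^{n+2}$ norm on $Q_{\rho/2}$ for the normalized Lebesgue measure. By \eqref{eqIneq}, $w$ solves a linear equation with a drift bounded by $L$. The interior Sobolev estimate gives $\rho^2[D^2w]+\rho[\nabla w]\le C\omega(\rho)$. As $a$ is Lipschitz, $\rho^2[\mathcal A_0w]\le C\rho\,\omega(\rho)$. Subtracting from $w$ the heat potential of $\mathcal A_0w$ on $Q_{\rho/2}$, we obtain a caloric function $v$ with $|w-v|\le C\rho\,\omega(\rho)$ on $Q_{\rho/2}$.

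The function $v-R_\rho$ is caloric, and so is its Taylor polynomial of degree $j$ at $0$. The interior bounds on its derivatives yield
\[
e(\theta\rho)\le C\theta^{j+1}e(\rho)+C\rho\,\omega(\rho)\quad\text{for all }\theta\le1/4 .
\]
Fix $\theta$ with $C\theta^{1/2}\le1/2$. By Step 1, $e(\theta\rho)\le\frac12\theta^{j+1/2}e(\rho)+CM_j\rho^{j+1/2}$ on $[r,\rho_0]$. Since $e$ is non-decreasing and $e(\rho_0)\le M_j$, iteration gives $e(\rho)\le CM_j\rho^{j+1/2}$ on $[r,\rho_0]$.

\emph{Step 3:} conclusion. Take $R=R_r$. Given $\rho\in[r,\rho_0]$, set $r_i=\min(2^ir,\rho)$. The polynomial $R_{r_{i+1}}-R_{r_i}$ is bounded by $CM_jr_i^{j+1/2}$ on $Q_{r_i}$, hence by $CM_jr_i^{1/2}\rho^j$ on $Q_\rho$. Summing over the indices with $r_i<\rho$ gives \eqref{eqTaylor}. The case $\rho=\rho_0$ bounds the coefficients.
\end{proof}

We will use two uniqueness results for the inequality
\begin{equation}\label{eqUC}
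\big|\partial_tv+\tfrac12\operatorname{div}(a\nabla v)\big|\le C(|v|+|\nabla v|)\quad\text{on }[t_0,t_1]\times\R^n,
\end{equation}
where $a$ is bounded, Lipschitz and uniformly elliptic.
\begin{itemize}
\item If $v(t_0,\cdot)$ vanishes to infinite order at one point, then $v(t_0,\cdot)=0$ on $\R^n$. This is \cite[Theorem 2]{EFV06}, applied along a chain of balls.
\item If $v$, $\nabla v$, $D^2v$ and $\partial_tv$ are square integrable and $v(t_0,\cdot)=0$, then $v=0$. This is the backward uniqueness theorem of Lions and Malgrange \cite{LM60}.
\end{itemize}

\begin{proposition}\label{propStrata}
The set $\{(z,\lambda)\in\cO\times\Lambda:\nabla V_\lambda(z)=0\}$ is a countable union of compact sets $Z$ with the following property. There are a coordinate vector $e_i$ and a constant $C$, depending on $Z$, such that
\begin{equation}\label{eqGraph}
(t,x,\lambda)\in Z\ \text{ and }\ (t,x+re_i,\lambda')\in Z\quad\Longrightarrow\quad|r|\le C|\lambda-\lambda'| .
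\end{equation}
In particular, $\nabla V_\lambda\ne0$ almost everywhere, for every $\lambda\in\Lambda$.
\end{proposition}

\begin{proof}
It suffices to work in a compact set $\Sigma\subset\cO\times\Lambda$. Fix $\rho_0\le1$ with $t+\rho_0^2<T$ on $\Sigma$. For $k\ge1$, let $\Sigma_k$ be the set of $(z,\lambda)\in\Sigma$ such that the oscillation $\omega(\rho)$ of $V_\lambda$ on $z+Q_\rho$ is $O(\rho^{k-1/2})$ as $\rho\to0$. The set to be covered is $\Sigma_2$.

\emph{Step 1:} leading polynomials. Let $(z,\lambda)\in\Sigma_k$. Apply Lemma \ref{lemmaTaylor} to $V_\lambda$ with $j=k$, and let $r\to0$. The quantity $M_k$ stays bounded, so the polynomials converge along a subsequence to a caloric polynomial $R_{z,\lambda}$. Its terms of degree less than $k$ vanish, because $\omega(\rho)=O(\rho^{k-1/2})$. It follows that $\omega(r)=O(r^k)$, so that $M_k\to\omega(\rho_0)$. Therefore the coefficients of $R_{z,\lambda}$ are bounded, and
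\begin{equation}\label{eqLeading}
\sup_{Q_\rho}|V_\lambda(z+\cdot)-V_\lambda(z)-R_{z,\lambda}|\le C\rho^{k+1/2}\quad\text{for }\rho\le\rho_0,
\end{equation}
uniformly on $\Sigma_k$.

This has three consequences. The set $\Sigma_k$ is closed, since it is characterized by a uniform bound $\omega(\rho)\le C\rho^k$. The map $(z,\lambda)\mapsto R_{z,\lambda}$ is continuous on $\Sigma_k$, being a uniform limit of rescalings of $V_\lambda$. Finally, if $R_{z,\lambda}=0$, then $(z,\lambda)\in\Sigma_{k+1}$.

\emph{Step 2:} the intersection of the sets $\Sigma_k$ is empty. Suppose that $(t_0,x_0,\lambda)$ belongs to all of them. Let $t_1\in(t_0,T)$ and
\[
v=e^{-\sqrt{1+|x|^2}}\,\big(V_\lambda-V_\lambda(t_0,x_0)\big).
\]
This function satisfies \eqref{eqUC}, and $v(t_0,\cdot)$ vanishes to infinite order at $x_0$. It has the required integrability, by the polynomial growth of $V_\lambda$ and the interior Sobolev estimate. Hence $v=0$ on $[t_0,t_1]\times\R^n$. Letting $t_1\to T$, we find that $\varphi_\lambda$ is constant, which contradicts $\lambda\in\Lambda$.

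\emph{Step 3:} proof of \eqref{eqGraph}. By Step 2, $\Sigma_2$ is the union of the sets $\Sigma_k\setminus\Sigma_{k+1}$, $k\ge2$. By Lindel\"of's lemma, it is enough to prove \eqref{eqGraph} when $Z$ is a small compact neighbourhood in $\Sigma_k$ of a point of $\Sigma_k\setminus\Sigma_{k+1}$.

The polynomial $R$ attached to this point is caloric and not constant, so $\partial_{x_i}R\ne0$ for some $i$. The polynomial $R(s,\xi-e_i)-R(s,\xi)$ then has degree exactly $k-1$. Let $2c_0>0$ be its uniform distance on $Q_1$ to the polynomials of degree at most $k-2$.

Let $(z,\lambda)$ and $(z',\lambda')$ be in $Z$, with $z'=z+(0,re_i)$ and, by symmetry, $r>0$. Set $w=V_{\lambda'}-V_\lambda$. By \eqref{eqLeading}, uniformly for $(s,\xi)\in Q_1$,
\[
w(t+r^2s,x+r\xi)=\text{const}+r^k\big(R_{z',\lambda'}(s,\xi-e_i)-R_{z,\lambda}(s,\xi)+O(r^{1/2})\big).
\]
So the oscillation of $w$ on $z+Q_r$ is at most $Cr^k$. If $Z$ is small, the uniform distance on $z+Q_r$ from $w$ to the polynomials of degree at most $k-2$ is at least $c_0r^k$.

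Now apply Lemma \ref{lemmaTaylor} to $w$ with $j=k-1$. By \eqref{eqLipV}, $M_{k-1}\le C(|\lambda-\lambda'|+r^{3/2})$. Removing the terms of degree $k-1$ from the polynomial given by the lemma, we see that the same distance is at most $CM_{k-1}r^{k-1}$. Thus $c_0r\le C(|\lambda-\lambda'|+r^{3/2})$, which gives \eqref{eqGraph} if $Z$ is small.

The last assertion follows from \eqref{eqGraph} with $\lambda'=\lambda$ and from Fubini's theorem.
\end{proof}

\begin{lemma}\label{lemmaStab}
Let $\lambda\in\Lambda$. Then $m\mapsto\int\varphi_\lambda\dd m$ has a unique minimizer on $\cM$, which is the final law associated with the feedback $\bar u$. Every minimizing sequence in $\cM$ converges to it, in total variation and for $d_1$.
\end{lemma}

\begin{proof}
Let $\bar b(z)=b(x,\bar u(z))$. By Girsanov's theorem, the SDE with drift $\bar b$ has a weak solution, unique in law. Let $\bar m$ be its final law. Girsanov's theorem and Pinsker's inequality give, for every control,
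\[
\|m^u-\bar m\|_{TV}^2\le C\,\E\int_0^T|b(X_t,u_t)-\bar b(t,X_t)|^2\dd t .
\]
Girsanov's theorem and the Cauchy--Schwarz inequality also show that the expected time spent by $(t,X_t)$ in a set $B$ is at most $C\mu(B)^{1/2}$.

Let $\eta>0$. By Proposition \ref{propStrata}, there is a compact set $\Sigma\subset\cO$ on which $\nabla V_\lambda\neq0$ and such that $\mu(\cO\setminus\Sigma)\le\eta^2$. For $z\in\Sigma$, $H(x,\cdot)$ is differentiable at $\nabla V_\lambda(z)$, so $\gamma(z,v)=0$ implies $b(x,v)=\bar b(z)$. Hence $\bar b$ is continuous on $\Sigma$ and, by compactness, $|b-\bar b|^2\le\eta+C_\eta\gamma$ on $\Sigma\times U$. With \eqref{eqVerif}, we obtain
\[
\|m-\bar m\|_{TV}^2\le C\eta+CC_\eta\Big(\int\varphi_\lambda\dd m+h(\lambda)\Big)
\]
for $m=m^u$. This extends to all $m\in\cM$, since the left-hand side is lower semicontinuous for $d_1$. As $\eta$ is arbitrary and $\cM$ is compact, the lemma follows.
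\end{proof}

\subsection{Absolute continuity of the Monge--Amp\`ere measure}

\paragraph{Elements on mixed Monge--Amp\`ere measures}

To convex functions $g_1,\dots,g_N$ on $\R^N$ one associates a non-negative Radon measure $\MA(g_1,\dots,g_N)$; see \cite[Section 4]{CLM21}. It is symmetric, additive in each argument, and weakly continuous under locally uniform convergence. For smooth functions, its density is the mixed discriminant of the Hessians. Moreover, $\MA(g,\dots,g)(A)$ is the Lebesgue measure of $\partial g(A)$.

Fix $g_2,\dots,g_N$ and set
\[
\cD g=\MA(g,g_2,\dots,g_N),\qquad q(\lambda)=\tfrac12|\lambda|^2,\qquad\tau=\cD q .
\]
For smooth functions, the density of $\cD g$ is $\tr(D^2g\,\mathsf T)$, where $\mathsf T$ is a mixed cofactor matrix. This matrix is positive semi-definite and its rows are divergence-free. By mollification, we obtain two facts in the general case. First, if $g'-g$ is convex on an open ball, then $\cD g\le\cD g'$ on that ball. Second, there is a positive semi-definite matrix of measures $\mathsf T$, with trace $\tau$, such that
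\begin{equation}\label{eqIPP}
\int\psi\dd(\cD g)=\int g\,\tr(D^2\psi\dd\mathsf T)\quad\text{for all convex $g$ and all }\psi\in C_c^\infty(\R^N).
\end{equation}
By \eqref{eqIPP} and Fubini's theorem, $\cD$ commutes with integration with respect to a parameter.

For a compact set $B$, let $B^\epsilon=\{\lambda:\dist(\lambda,B)\le2\epsilon\}$. If $g$ is convex and Lipschitz, then
\begin{equation}\label{eqCLN}
\cD g(B)\le C\operatorname{Lip}(g)\,\epsilon^{-1}\,\tau(B^\epsilon).
\end{equation}
To see this, choose a maximal $\epsilon$-separated subset of $B$. For each of its points $\lambda_0$, apply \eqref{eqIPP} to $g-g(\lambda_0)$ and to a cut-off function between the balls of centre $\lambda_0$ and radii $\epsilon$ and $2\epsilon$. The larger balls have bounded overlap, and summing gives \eqref{eqCLN}.

\begin{theorem}\label{theoAC}
Under Assumption \ref{hypNoise}, for every null set $A\subset\Lambda$, the set $\{\lambda+v:\lambda\in A,\ v\in\partial h(\lambda)\}$ is null.
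\end{theorem}

\begin{proof}
In the first two steps we show that $\cD h\ll\tau$ on $\Lambda$, for any choice of $g_2,\dots,g_N$. By inner regularity, it is enough to consider a compact set $B\subset\Lambda$ with $\tau(B)=0$. Let $f$ be given by Lemma \ref{lemmaDC}, and set $\nu_z=\cD f(z,\cdot)$ and $\alpha(z)=\nu_z(B)$. By \eqref{eqIPP} and \eqref{eqCLN}, $\nu_z$ depends measurably on $z$ and $\alpha\le C\varpi$.

\emph{Step 1:} the critical points carry no mass. Let $Z$ be one of the compact sets of Proposition \ref{propStrata}, and let $B_z=\{\lambda\in B:(z,\lambda)\in Z\}$. For fixed $\lambda$, the set $\{z:\lambda\in B_z^\epsilon\}$ is contained in the projection of $Z$ on $\cO$, which is bounded. By \eqref{eqGraph}, it meets every line of direction $e_i$ in a set of diameter at most $C\epsilon$. Its Lebesgue measure is therefore at most $C\epsilon$. It is empty unless $\lambda\in B^\epsilon$. By \eqref{eqCLN} and Fubini's theorem,
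\[
\int_{\cO}\nu_z(B_z)\dd z\le\frac C\epsilon\int_{\cO}\tau(B_z^\epsilon)\dd z\le C\tau(B^\epsilon).
\]
The right-hand side tends to $C\tau(B)=0$ as $\epsilon\to0$. There are countably many sets $Z$, so for almost every $z$,
\[
\nu_z\big(\{\lambda\in B:\nabla V_\lambda(z)=0\}\big)=0 .
\]

\emph{Step 2:} the other points. On the open set $\{\lambda:\nabla V_\lambda(z)\ne0\}$, Lemma \ref{lemmaDC}(iii) gives, locally,
\[
\nu_z\le3\,\cD[\cK f(z,\cdot)]+2C'\tau .
\]
We have $\tau(B)=0$ and $\cD[\cK f(z,\cdot)](B)=\cK\alpha(z)$. With Step 1, this yields $\alpha\le3\cK\alpha$ almost everywhere. By \eqref{eqK}, the essential supremum of $\alpha/\varpi$, which is finite, is at most $3/4$ of itself. So $\alpha=0$ almost everywhere.

Let $\bar f=\int f(z,\cdot)\dd\mu(z)$. By \eqref{eqRepr} and Lemma \ref{lemmaDC}(ii), $\bar f-h$ is convex. Since $\mu$ has a density,
\[
\cD h(B)\le\cD\bar f(B)=\int\alpha\dd\mu=0 .
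\]

\emph{Step 3:} conclusion. Let $\tau_k$ be the mixed measure of $k$ copies of $h$ and $N-k$ copies of $q$. Taking for $g_2,\dots,g_N$ a list of $k$ copies of $h$ and $N-1-k$ copies of $q$, we get $\tau_{k+1}\ll\tau_k$ on $\Lambda$. Since $\tau_0$ is the Lebesgue measure, all the $\tau_k$ are absolutely continuous on $\Lambda$. We may assume that $A$ is a Borel set. The Lebesgue measure of $\partial(q+h)(A)$ is then $\sum_k\binom Nk\tau_k(A)=0$.
\end{proof}

\section{Convergence of the numerical method}\label{secMethod}

\subsection{Functions of finitely many moments}

We recall the method of \cite[Section 3.1]{Pfe17}. It starts from any $m^0\in\cM$. With the notations $y^\ell=y(m^\ell)$ and $\tilde y^{\ell}=y(\tilde m^{\ell})$, iteration $\ell$ reads as follows.
\begin{enumerate}
\item Set $\lambda^\ell=\nabla\Psi_c(y^\ell)$ and find a minimizer $\tilde m^{\ell+1}$ of $\int\lambda^\ell\cdot\phi\dd m$ on $\cM$.
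\item Set $\varepsilon_\ell=\lambda^\ell\cdot(y^\ell-\tilde y^{\ell+1})\ge0$.
\item Find a minimizer $\theta_{\ell}$ of $\chi_c((1-\theta)m^\ell+\theta\tilde m^{\ell+1})$ on $[0,1]$.
\item Set $m^{\ell+1}=(1-\theta_\ell)m^\ell+\theta_\ell\tilde m^{\ell+1}$.
\end{enumerate}
If $\varepsilon_\ell=0$, then $m^\ell$ is stationary. The method stops, and we extend the sequence by a constant.

Let $K>0$ be a Lipschitz constant of $\nabla\Psi_c$ on $\cY$. The step $\theta$ decreases the cost by at least $\theta\varepsilon_\ell-\frac K2\theta^2|\tilde y^{\ell+1}-y^\ell|^2$. As in \cite{Pfe17}, we deduce that if $\varepsilon_\ell>0$,
\begin{equation}\label{eqDescent}
\chi_c(m^\ell)-\chi_c(m^{\ell+1})\ge\frac12\min\Big(\varepsilon_\ell,\ \frac{\varepsilon_\ell^2}{K|\tilde y^{\ell+1}-y^\ell|^2}\Big).
\end{equation}

\begin{theorem}\label{theoMain}
Let Assumptions \ref{hypNoise} and \ref{hypCost} hold. For almost every $c\in\R^N$, there is $\varrho\in(0,1)$ with the following property. Every sequence $(m^\ell)$ generated by the method converges, in total variation and for $d_1$, to a stationary law $\bar m$, and
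\[
\chi_c(m^\ell)-\chi_c(\bar m)+\varepsilon_\ell+|y(m^\ell)-y(\bar m)|=O(\varrho^\ell).
\]
If $\nabla\Psi_c(y(\bar m))\ne0$, then $\bar m$ is the final law associated with a feedback control.
\end{theorem}

The exceptional set and $\varrho$ depend neither on $m^0$ nor on the choice of the minimizers. The limit and the constant in $O(\varrho^\ell)$ may depend on them.

\begin{proof}
We use Section \ref{secAnalysis} with $\phi_0=0$, so that $\Lambda=\R^N\setminus\{0\}$.

\emph{Step 1:} a first exceptional set. By Alexandrov's theorem, in its version for subdifferentials \cite{Mig76}, almost every $\bar\lambda$ has the following property: $\cY_{\bar\lambda}$ is a single point $\bar y$, and for some $C$,
\begin{equation}\label{eqCalm}
|y-\bar y|\le C|\lambda-\bar\lambda|\quad\text{for all }\lambda\in\R^N,\ y\in\cY_\lambda .
\end{equation}
Let $A$ be the set of non-zero $\bar\lambda$ without this property. By Theorem \ref{theoAC}, the set $E=\{y-\lambda:\lambda\in A,\ y\in\cY_\lambda\}$ is null.

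Let $\Pi$ be the projection on $\cY$. Recall that $y\in\cY_\lambda$ if and only if $y=\Pi(y-\lambda)$. Define
\[
\Theta(\zeta)=\big(D\Phi(\Pi\zeta)^\top\big)^{-1}\big(\Pi\zeta-\zeta-\nabla\Psi(\Pi\zeta)\big).
\]
This map is locally Lipschitz and proper on $\R^N$, and
\begin{equation}\label{eqTheta}
\Theta(\zeta)-c=\big(D\Phi(\Pi\zeta)^\top\big)^{-1}\big(\Pi\zeta-\zeta-\nabla\Psi_c(\Pi\zeta)\big).
\end{equation}
Hence $\Pi$ is a bijection from $\Theta^{-1}(c)$ onto the stationary points of $\Psi_c$, with inverse $y\mapsto y-\nabla\Psi_c(y)$.

Let $\cN_0$ be the image under $\Theta$ of the union of $E$, of the boundary of $\cY$, and of the set where $\Theta$ does not have an invertible derivative. By Rademacher's theorem and the area formula, $\cN_0$ is null. For $c\notin\cN_0$, the set $\Theta^{-1}(c)$ is compact and discrete, hence finite, and
\begin{equation}\label{eqSubreg}
\dist(\zeta,\Theta^{-1}(c))\le C|\Theta(\zeta)-c|\quad\text{whenever $|\Theta(\zeta)-c|$ is small.}
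\end{equation}

\emph{Step 2:} separation of the stationary values. For $k\ge1$, let $\cN_k$ be the set of $c\notin\cN_0$ for which $\Psi_c$ takes the same value at two stationary points at distance at least $1/k$. We show that $\cN_k$ is null.

Fix $c\in\cN_k$, and let $c'\in\cN_k$ with $|c'-c|\le r$, where $r$ is small. By \eqref{eqSubreg}, every stationary point $y'$ of $\Psi_{c'}$ is within $Cr$ of a stationary point $y$ of $\Psi_c$. The two stationarity conditions give
\[
0\le\nabla\Psi_{c'}(y')\cdot(y-y')\le\big(\nabla\Psi_{c'}(y')-\nabla\Psi_c(y)\big)\cdot(y-y')\le Cr^2 ,
\]
so that $|\Psi_{c'}(y)-\Psi_{c'}(y')|\le Cr^2$. Consequently, $|\Psi_{c'}(y)-\Psi_{c'}(\hat y)|\le Cr^2$ for two distinct stationary points $y,\hat y$ of $\Psi_c$. This difference is an affine function of $c'$, with gradient $\Phi(y)-\Phi(\hat y)\ne0$. Thus $c'$ lies in one of finitely many slabs of width $O(r^2)$. The set $\cN_k$ has outer density $0$ at each of its points, and is null by Lebesgue's density theorem.

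From now on, we fix $c\notin\bigcup_{k\ge0}\cN_k$.

\emph{Step 3:} convergence of the moments. The costs are non-increasing and bounded, so $\varepsilon_\ell\to0$ by \eqref{eqDescent}. Since $\varepsilon_\ell$ is a continuous function of $y^\ell$, all the limit points of $(y^\ell)$ are stationary. They have the same cost. By Step 2, $y^\ell$ converges to a stationary point $\bar y$. Set
\[
\bar\lambda=\nabla\Psi_c(\bar y),\qquad\bar\zeta=\bar y-\bar\lambda,\qquad\delta_\ell=\Psi_c(y^\ell)-\Psi_c(\bar y)\ge0 .
\]
Let $\zeta^\ell=y^\ell-\lambda^\ell$, which tends to $\bar\zeta$, and let $r_\ell=|y^\ell-\Pi\zeta^\ell|$. By \eqref{eqTheta}, $|\Theta(\zeta^\ell)-c|\le Cr_\ell$. By \eqref{eqSubreg}, for large $\ell$,
\begin{equation}\label{eqEB}
|y^\ell-\bar y|\le r_\ell+|\zeta^\ell-\bar\zeta|\le Cr_\ell .
\end{equation}
The properties of the projection also give
\begin{equation}\label{eqRes}
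r_\ell^2\le\lambda^\ell\cdot(y^\ell-\Pi\zeta^\ell)\le\varepsilon_\ell\quad\text{and}\quad r_\ell\le|\lambda^\ell| .
\end{equation}
In the next two steps, $\ell$ is large and the constants depend only on $c$ and $\bar y$. Since there are finitely many stationary points, $\varrho$ can be chosen to depend on $c$ only.

\emph{Step 4:} the case $\bar\lambda\ne0$. Since $\bar\zeta\notin E$, we have $\bar\lambda\notin A$. By \eqref{eqCalm}, $|\tilde y^{\ell+1}-\bar y|\le C|y^\ell-\bar y|$. With \eqref{eqEB} and \eqref{eqRes}, we get
\[
|\tilde y^{\ell+1}-y^\ell|^2\le C|y^\ell-\bar y|^2\le C\varepsilon_\ell ,
\]
and then $\varepsilon_\ell\le C(\delta_\ell-\delta_{\ell+1})$ by \eqref{eqDescent}. On the other hand,
\[
\delta_\ell\le\lambda^\ell\cdot(y^\ell-\bar y)+\tfrac K2|y^\ell-\bar y|^2\le C\varepsilon_\ell .
\]
Thus $\delta_\ell\le C(\delta_\ell-\delta_{\ell+1})$. So $\delta_\ell$ decays geometrically, and so do $\varepsilon_\ell$ and $|y^\ell-\bar y|$. Finally, $(m^\ell)$ is a minimizing sequence for $\int\bar\lambda\cdot\phi\dd m$, and Lemma \ref{lemmaStab} gives the remaining assertions.

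\emph{Step 5:} the case $\bar\lambda=0$. Now $\bar y=\bar\zeta$ is not a boundary point, so $\cY$ contains a ball of centre $\bar y$ and radius $2r>0$. When $|y^\ell-\bar y|\le r$, we have $\varepsilon_\ell\ge r|\lambda^\ell|$. Hence $|y^\ell-\bar y|\le C\varepsilon_\ell$, by \eqref{eqEB} and \eqref{eqRes}. Using \eqref{eqDescent},
\[
\delta_\ell\le\tfrac K2|y^\ell-\bar y|^2\le C\varepsilon_\ell^2\le C(\delta_\ell-\delta_{\ell+1}),
\]
and the three quantities again decay geometrically. If $\varepsilon_\ell>0$, then $\tilde y^{\ell+1}$ is a boundary point of $\cY$, so $\theta_\ell\le|y^{\ell+1}-y^\ell|/r$. The steps are summable and $(m^\ell)$ is a Cauchy sequence in total variation. By compactness of $\cM$, it also converges for $d_1$, and its limit satisfies $y(\bar m)=\bar y$.
\end{proof}

\subsection{Convex functions of infinitely many moments}

Let $\mathbb H$ be the Hilbert space of square summable sequences.

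\begin{hyp}\label{hypInfinite}
The functions $1,\phi_1,\phi_2,\dots$ are continuous and linearly independent, and $|\phi_i(x)|\le Ci^{-10}(1+|x|)^{p'}$ for some $p'<p$. The function $\Psi:\mathbb H\to\R$ is convex and has a $K$-Lipschitz gradient.
\end{hyp}

We define $y(m)\in\mathbb H$, $\cY$ and $\cY_\lambda$ as before, and we set $\Psi_c(y)=\Psi(y)+c\cdot y$. If $c_i=O(i^2)$, then $c\cdot\phi$ is admissible. The method is then well defined, with $\lambda^\ell=c+\nabla\Psi(y^\ell)$, and \eqref{eqDescent} still holds. We have not tried to optimize the exponent $10$.

\begin{theorem}\label{theoInfinite}
Let Assumptions \ref{hypNoise} and \ref{hypInfinite} hold, and let $\epsilon>0$. Let the $c_i$ be independent and uniformly distributed on $[-\epsilon i^2,\epsilon i^2]$. Almost surely, there are $C$ and $\varrho\in(0,1)$ such that every sequence generated by the method converges, in total variation and for $d_1$, to a minimizer $\bar m$ of $\chi_c$ on $\cM$, and
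\[
\chi_c(m^\ell)-\chi_c(\bar m)+\varepsilon_\ell+|y(m^\ell)-y(\bar m)|\le C\varrho^\ell\quad\text{for all }\ell .
\]
\end{theorem}

\begin{proof}
Dividing the cost by $\epsilon$, we may assume that $\epsilon=1$. For $R\ge0$, let $\PP_R$ be the product of the uniform laws on $\Omega_R=\prod_i[-i^2-R,i^2+R]$. Since $\prod_i(1+Ri^{-2})<\infty$, we have $\PP_0\le C\PP_R$. We fix $R\ge\sup_{y\in\cY}(|y|+|\nabla\Psi(y)|)$.

\emph{Step 1:} growth in each coordinate. Let $v(c)=\min_{\cY}\Psi_c$ and
\[
S_i(c)=\sup_{\theta>0}\ \theta^{-2}\big(2v(c)-v(c+\theta e_i)-v(c-\theta e_i)\big).
\]
As a function of $c_i$, $v$ is concave and $Ci^{-10}$-Lipschitz. So $-\partial^2_{c_i}v$ is a measure of mass at most $Ci^{-10}$, and $S_i$ is at most twice its Hardy--Littlewood maximal function. The weak-type inequality gives $\PP_0(S_i>s)\le Ci^{-12}/s$. By the Borel--Cantelli lemma, almost surely, all the $S_i$ are finite and $S_i\le i^{-10}$ for large $i$.

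Let $\bar y$ minimize $\Psi_c$ on $\cY$, and let $y\in\cY$. For all real $\theta$, $v(c-\theta e_i)\le v(c)-\theta\bar y_i$ and $v(c+\theta e_i)\le\Psi_c(y)+\theta y_i$. Adding these inequalities gives $\Psi_c(y)-v(c)+\theta(y_i-\bar y_i)+S_i\theta^2\ge0$. Hence, when $S_i(c)$ is finite,
\begin{equation}\label{eqCoord}
|y_i-\bar y_i|^2\le4S_i(c)\big(\Psi_c(y)-\Psi_c(\bar y)\big).
\end{equation}
The same argument applies with $0$ in place of $\Psi$ and $\PP_R$ in place of $\PP_0$. Summing over $i$, we find a $\PP_R$-negligible Borel set $A\subset\Omega_R$ such that, for $\bar\lambda\in\Omega_R\setminus A$ and $\bar y\in\cY_{\bar\lambda}$,
\begin{equation}\label{eqQG}
|y-\bar y|^2\le C_{\bar\lambda}\ \bar\lambda\cdot(y-\bar y)\quad\text{for all }y\in\cY .
\end{equation}

For each $c$, choose a minimizer $y(c)$ and set $\lambda(c)=c+\nabla\Psi(y(c))$, so that $y(c)\in\cY_{\lambda(c)}$. In Steps 2 and 3 we show that $\lambda(c)\notin A$ almost surely. It suffices to do so on
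\[
E_N=\{c\in\Omega_0:S_i(c)\le i^{-10}\text{ for all }i>N\},
\]
for each $N\ge4$ with $N^8\ge K$.

\emph{Step 2:} a change of variable. Let $\pi$ be the projection on the first $N$ coordinates, and let $\eta(c)=\lambda(c)-\pi y(c)\in\Omega_R$. We write $\Delta$ for the increment between two points of $E_N$. Applying \eqref{eqCoord} at both points gives $-\Delta c\cdot\Delta y\ge2\sum_{i>N}i^8|\Delta y_i|^2$. Therefore
\[
-\Delta\lambda\cdot\Delta y\ge\sum_{i>N}i^8|\Delta y_i|^2-K|\pi\Delta y|^2 .
\]
We also have $-\Delta\lambda\cdot\Delta y\ge0$, because $y(c)\in\cY_{\lambda(c)}$. It follows that
\[
-(K+1)\,\Delta\eta\cdot\Delta y\ge|\pi\Delta y|^2+\sum_{i>N}i^8|\Delta y_i|^2 .
\]
By the Cauchy--Schwarz inequality, $|\Delta y|\le C\sup_ii^{-3}|\Delta\eta_i|$. Since $c=\eta+\pi y-\nabla\Psi(y)$, there is a map $J$ on $\eta(E_N)$ such that
\begin{equation}\label{eqJ}
c=\eta+J(\eta),\qquad\sup_i|\Delta J_i|\le C\sup_ii^{-3}|\Delta\eta_i| .
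\end{equation}

We claim that $\mathrm{id}+J$ maps $\PP_R$-negligible sets to $\PP_R$-negligible sets. For $\delta=1,\frac12,\frac14,\dots$, bisect the $i$-th side of $\Omega_R$ until the pieces have length at most $i^3\delta$. This gives nested finite partitions of $\Omega_R$ into boxes whose $i$-th side has length at least $i^2\delta/2$. By \eqref{eqJ}, the image of $Q\cap\eta(E_N)$, for such a box $Q$, lies in a box whose sides are longer by at most $C\delta$. Its outer measure is thus at most $\prod_i(1+2Ci^{-2})\,\PP_R(Q)$. Every open subset of $\Omega_R$, for the product topology, is a countable disjoint union of boxes of these partitions. The claim follows by outer regularity.

\emph{Step 3:} reduction to Theorem \ref{theoAC}. If $\lambda(c)\in A$, then $\eta(c)$ belongs to
\[
B=\Omega_R\cap\{\lambda-\pi y:\lambda\in A,\ y\in\cY_\lambda\}.
\]
This set is analytic, hence measurable. Fix $(\lambda_i)_{i>N}$ and set $\phi_0=\sum_{i>N}\lambda_i\phi_i$. For almost every choice, the corresponding section of $A$ is null in $\R^N$. For almost every choice, $\phi_0$ is also outside the span of $1,\phi_1,\dots,\phi_N$, since this excludes at most one value of $\lambda_{N+1}$ when the other coordinates are given. In that case $\Lambda=\R^N$, and the section of $B$ is null by Theorem \ref{theoAC}. Thus $\PP_R(B)=0$. By Step 2, $\{c\in E_N:\lambda(c)\in A\}$ is negligible.

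\emph{Step 4:} conclusion. Let \eqref{eqQG} hold with $\bar y=y(c)$ and $\bar\lambda=\lambda(c)$, and let $\delta_\ell=\Psi_c(y^\ell)-\Psi_c(\bar y)$. By convexity, $\bar\lambda\cdot(y^\ell-\bar y)\le\delta_\ell\le\varepsilon_\ell$, so $|y^\ell-\bar y|^2\le C\delta_\ell$. By \eqref{eqQG} and the optimality of $\tilde y^{\ell+1}$,
\[
|\tilde y^{\ell+1}-\bar y|^2\le C(\bar\lambda-\lambda^\ell)\cdot(\tilde y^{\ell+1}-\bar y)\le CK|y^\ell-\bar y|\,|\tilde y^{\ell+1}-\bar y| .
\]
Hence $|\tilde y^{\ell+1}-y^\ell|^2\le C\varepsilon_\ell$. By \eqref{eqDescent}, $\delta_\ell\le\varepsilon_\ell\le C(\delta_\ell-\delta_{\ell+1})$ for all $\ell$, which gives the rate. If $\bar\lambda\cdot\phi$ is not constant, $(m^\ell)$ converges by Lemma \ref{lemmaStab}. If it is constant, \eqref{eqQG} shows that $\cY$ is a single point, and the method stops at once.
\end{proof}

\section{Examples}\label{secExamples}

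\subsection{Mean and standard deviation}\label{secMeanDev}

Let $n=1$ and $p>2$. Consider the cost
\[
\E[X_T]+\beta\sqrt{\operatorname{Var}(X_T)},
\]
which is convex in the law for $\beta<0$ and concave for $\beta>0$. Take $\phi=(x,x^2)$, $\Psi=0$ and $\Phi(y)=(y_1,\sqrt{y_2-y_1^2})$. By Girsanov's theorem, $m(O)\le Cm_*(O)^{1/2}$ for all $m\in\cM$ and all open sets $O$, where $m_*$ is the final law without drift. So $\cM$ contains no Dirac mass, the variance is positive on $\cY$, and Assumption \ref{hypCost} holds. The iterates do not change when $c$ is multiplied by a positive number. The conclusion of Theorem \ref{theoMain} therefore holds for almost every $\beta\in\R$, with no added term in the cost.

The test cases 2 and 3 of \cite{Pfe17} correspond to $\beta=-2$ and $\beta=2$, with $\dd X_t=u_t\dd t+\dd W_t$, $U=[-1,1]$ and $Y_0=0$. For these dynamics, the rate is linear for every $\beta<0$. Indeed, for $\lambda_2<0$, translation invariance gives
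\[
h(\lambda)=\frac{\lambda_1^2}{4\lambda_2}-|\lambda_2|\,V_{(0,-1)}\Big(0,\frac{\lambda_1}{2\lambda_2}\Big),
\]
so $h$ is of class $C^2$ near the gradient $\bar\lambda$ of the cost at a minimizer $\bar y$. As $h$ is Lipschitz, there is $C$ such that
\[
-\lambda\cdot y\le h(\lambda)\le-\lambda\cdot\bar y+C|\lambda-\bar\lambda|^2\quad\text{for all $\lambda\in\R^2$, $y\in\cY$.}
\]
The choice $\lambda=\bar\lambda-(y-\bar y)/(2C)$ gives \eqref{eqQG}, and Step 4 of the last proof applies. This proves, for the continuous-time method, the rate observed in test case 2. For $\beta>0$ we only have the statement for almost every $\beta$, which does not settle the particular value $\beta=2$.

\subsection{Kernel distance to a target}

Given a probability measure $m^*$, let
\[
\chi(m)=\iint e^{-|x-x'|^2/2}\dd(m-m^*)(x)\dd(m-m^*)(x').
\]
Then $\chi(m)=|y(m)-y(m^*)|^2$ for the functions $\phi_\alpha(x)=e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb N^n$. We have $\sum_{|\alpha|=j}\phi_\alpha^2=e^{-|x|^2}|x|^{2j}/j!$. The bounds on the moments of the Poisson law give $|\phi_\alpha(x)|\le C_k(1+|\alpha|)^{-k/2}(1+|x|)^k$ for every $k$. If the multi-indices are ordered by degree, $\alpha$ has rank at most $(1+|\alpha|)^n$. Taking $k=20n$, we see that Theorem \ref{theoInfinite} applies if $p>20n$, for example when $Y_0$ is bounded or Gaussian.

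\subsection{Role of the assumptions}\label{secLimits}

Here $N=2$, $\Psi(y)=\frac12|y|^2$, $\Phi(y)=y$, $T=1$ and $Y_0=0$. The following lemma adapts the zigzag argument of Canon and Cullum \cite{CC68}.

\begin{lemma}\label{lemmaFlat}
Suppose that $\cY$ has non-empty interior and that its boundary contains a segment. For all $c$ in a non-empty open set, the method generates a sequence for which $\delta_\ell=\chi_c(m^\ell)-\min_{\cM}\chi_c$ is not $O(\ell^{-1-\eta})$ for any $\eta>0$.
\end{lemma}

\begin{proof}
Let $\nu$ be the outer unit normal along the segment. Take $c=-\bar y-s\nu$, with $s>0$ and $\bar y$ in the relative interior of the segment. Then $\bar y$ is the minimizer. There is $r>0$ such that no extreme point of $\cY$ lies within $2r$ of $\bar y$. Start from an interior point with $\delta_0\le r^2/2$, and always choose for $\tilde y^{\ell+1}$ an extreme point. By strong convexity, $|y^\ell-\bar y|\le r$ for all $\ell$. Hence $\theta_\ell<1$ and
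\[
\delta_\ell-\delta_{\ell+1}\ge\tfrac12|y^{\ell+1}-y^\ell|^2\ge\tfrac12r^2\theta_\ell^2 .
\]
If $\delta_\ell=O(\ell^{-1-\eta})$, the Cauchy--Schwarz inequality on dyadic blocks of indices gives $\sum_\ell\theta_\ell<\infty$. But $d_\ell=\nu\cdot(\bar y-y^\ell)$ satisfies $d_0>0$ and $d_{\ell+1}\ge(1-\theta_\ell)d_\ell$. So $\delta_\ell\ge sd_\ell$ stays bounded away from $0$, a contradiction.
\end{proof}

The lemma applies to the next three examples. Each violates exactly one part of Assumption \ref{hypNoise}.
\begin{itemize}
\item \emph{Controlled volatility.} Let $n=1$, $\dd X_t=u^1_t\dd t+u^2_t\dd W_t$, $U=[0,1]\times[1,2]$ and $\phi=(x,x^2)$. Then $\cY$ lies in $\{y_1\ge0\}$ and contains $(0,1)$, $(0,4)$ and $(1,2)$.
\item \emph{No noise.} Let $n=1$, $\dd X_t=u_t\dd t$, $U=[-1,1]$ and $\phi=(x,x^2)$. Then $\cY=\{y_1^2\le y_2\le1\}$.
\item \emph{Flat set of velocities.} Let $n=2$, $\dd X_t=u_t\dd t+\dd W_t$, $U=[-1,1]^2$ and $\phi(x)=x$. Then $\cY=U$.
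\end{itemize}

Finally, the exceptional set in Theorem \ref{theoMain} can be non-empty. Replace the square by the unit disc in the last example, so that all the assumptions hold, and take $|c|=1$. The moments then follow the Frank--Wolfe method for the projection of a boundary point on the disc. For this problem, some trajectories have an error of order $\ell^{-2}$ \cite{HDZ26,Pok26}.

\begin{thebibliography}{99}

\bibitem{CC68} M.~D. Canon and C.~D. Cullum. A tight upper bound on the rate of convergence of the Frank--Wolfe algorithm. \emph{SIAM J. Control}, 6, 1968.

\bibitem{CCLR26} J.-F. Chassagneux, S. Cr\'epey, G. Loeper, and J. Ruelland. Differentiability and convexity of the solution maps for fully non-linear parabolic HJB equations. arXiv:2610.35476.

\bibitem{CLN69} S.~S. Chern, H.~I. Levine, and L. Nirenberg. Intrinsic norms on a complex manifold. In \emph{Global Analysis}. Univ. Tokyo Press, 1969.

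\bibitem{CLM21} A. Colesanti, M. Ludwig, and F. Mussnig. The Hadwiger theorem on convex functions, III: Steiner formulas and mixed Monge--Amp\`ere measures. arXiv:2111.05648.

\bibitem{DW23} A. Dom\'inguez Corella and G. Wachsmuth. Stability and genericity of bang-bang controls in affine problems. arXiv:2307.05418.

\bibitem{Dun79} J.~C. Dunn. Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals. \emph{SIAM J. Control Optim.}, 17, 1979.

\bibitem{EFV06} L. Escauriaza, F.~J. Fern\'andez, and S. Vessella. Doubling properties of caloric functions. \emph{Appl. Anal.}, 85, 2006. arXiv:math/0611462.

\bibitem{FW56} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3, 1956.

\bibitem{Fri64} A. Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem{GM86} J. Gu\'elat and P. Marcotte. Some comments on Wolfe's `away step'. \emph{Math. Programming}, 35, 1986.

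\bibitem{HDZ26} J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, and S. Pokutta. Lower bounds for Frank--Wolfe on strongly convex sets. arXiv:2602.04378.

\bibitem{Han98} Q. Han. On the Schauder estimates of solutions to parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 27, 1998.

\bibitem{HL94} Q. Han and F.-H. Lin. Nodal sets of solutions of parabolic equations II. \emph{Comm. Pure Appl. Math.}, 47, 1994.

\bibitem{KW21} K. Kunisch and D. Walter. On fast convergence rates for generalized conditional gradient methods with backtracking stepsize. arXiv:2109.15217.

\bibitem{LJ16} S. Lacoste-Julien. Convergence rate of Frank--Wolfe for non-convex objectives. arXiv:1607.00345.

\bibitem{Lav26} P. Lavigne. Regularized mean-field optimization problems: a conditional gradient approach in the flat geometry. arXiv:2612.24108.

\bibitem{LP22} P. Lavigne and L. Pfeiffer. Generalized conditional gradient and learning in potential mean field games. arXiv:2209.12772.

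\bibitem{LP66} E.~S. Levitin and B.~T. Polyak. Constrained minimization methods. \emph{USSR Comput. Math. Math. Phys.}, 6, 1966.

\bibitem{Lie96} G.~M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{LM60} J.-L. Lions and B. Malgrange. Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques. \emph{Math. Scand.}, 8, 1960.

\bibitem{Mig76} F. Mignot. Contr\^ole dans les in\'equations variationnelles elliptiques. \emph{J. Funct. Anal.}, 22, 1976.

\bibitem{NS26} H. Nakamura and N. Saito. On the generalized conditional gradient method for mean field games with local coupling terms. arXiv:2601.18224.

\bibitem{Pfe17} L. Pfeiffer. Numerical methods for mean-field type optimal control problems. arXiv:1703.10001.

\bibitem{Pfe18} L. Pfeiffer. Optimality conditions in variational form for non-linear constrained stochastic control problems. arXiv:1802.03965.

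\bibitem{Pok26} S. Pokutta. Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590.

\bibitem{Rob92} S.~M. Robinson. Normal maps induced by linear transformations. \emph{Math. Oper. Res.}, 17, 1992.

\bibitem{SR79} J.~E. Spingarn and R.~T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. \emph{Math. Oper. Res.}, 4, 1979.

\bibitem{YYP26} D. Yu, S. You, and C. Pei. An occupation-measure and Frank--Wolfe framework for heterogeneous mean-field control. arXiv:2607.09907.

\end{thebibliography}

\end{document}
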